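\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\numberwithin{equation}{section}
\newcommand{\ind}{\mathbf{1}}

\begin{document}

\title{Binary Codes with Side Graphs Approach the Hamming Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the redundancy of binary codes for worst-case errors when the sender also has a side channel, described by a finite confusability graph, and is charged the full Shannon capacity of that graph. In the first part we construct, for every $\epsilon>0$, a side graph depending only on $\epsilon$ with which arbitrarily long codes reach any relative distance $0<\gamma\le 1$ at redundancy at most $H(\gamma/2)+\epsilon$. No side graph allows an asymptotic redundancy below $H(\gamma/2)$. Thus the supremum of the rate that a channel with a fraction $p<1/2$ of adversarial bit flips can add to a finite zero-error channel is exactly $1-H(p)$. This includes the range $p\ge 1/4$, where the adversarial channel alone has capacity zero. The same rate can be approached with linear time encoding and decoding. In the second part we consider fractional graph capacity in the presence of a side graph. We determine its supremum over side graphs for every bipartite graph and every fraction, and we give bounds for other graphs.

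\vspace{0.1in}\noindent\textbf{Key words:} Hamming bound, zero-error capacity, side graphs, fractional graph capacity.
\end{abstract}

\section{Introduction}\label{sec_intro}

Worst-case errors are usually described in one of two ways. Hamming's model limits how many symbols are corrupted, and Shannon's zero-error model~\cite{shannon} uses a graph to limit which symbols can be confused. Ganesan~\cite{ganesan} considered two problems that mix distances with graphs: the redundancy of binary codes under graph constraints, and the capacity of a graph when only a fraction of the symbols can be confused. In both, his achievability results are of Gilbert--Varshamov type.

We show that when the two models are used in parallel, a suitable graph takes us past the Gilbert--Varshamov bound and arbitrarily close to the Hamming bound. This leads to exact answers, which we describe in the next two subsections. Throughout, $H$ is the binary entropy function and logarithms are to base two.

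\subsection*{Binary Codes with Side Graphs}

A binary code of relative distance $\gamma<1/2$ can have redundancy $H(\gamma)+o(1)$, and by~\cite{ganesan} this remains true under mild constraints on its parity check graph. The Hamming bound says that the redundancy is at least $H(\gamma/2)-o(1)$. The optimal redundancy is unknown (see~\cite{alrabiah} for a recent account), but the Hamming bound is far from tight. In particular, by the Plotkin bound no code of positive rate corrects a fraction $p\ge1/4$ of errors, although random errors allow the rate $1-H(p)$ for every $p<1/2$. Even noiseless feedback leaves the rate at zero for $p\ge 1/3$~\cite{berlekamp}. The standard ways to recover the rate $1-H(p)$ either let the decoder output a list, or restrict the adversary and accept a small probability of error~\cite{langberg,gs}.

We keep deterministic encoding, unique decoding, zero error and an adversary who knows everything. The sender is given a second channel with a fixed finite confusability graph $F$, and we subtract from the total rate the zero-error capacity of that channel. What remains is the contribution of the binary channel. It can exceed the rate of the binary channel alone because zero-error capacity is not additive, as Haemers~\cite{haemers} discovered (see also~\cite{alon}). Theorem~\ref{thm_main} shows that the supremum of this contribution over $F$ is $1-H(p)$ for every $p<1/2$. Theorem~\ref{thm_fast} approaches the same rate in linear time.

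The closest earlier results that we know concern a single use of an auxiliary graph. Rosenfeld~\cite{rosenfeld} and Hales~\cite{hales} showed that the maximum over $F$ of $\alpha(G\boxtimes F)/\alpha(F)$ is the fractional packing number of $G$. Ac\'in et al.~\cite{acin} proved analogues with the Lov\'asz number and its variants in the denominator. In these results $F$ is a blow-up of the complement of $G$. Haviv~\cite{haviv}, using the method of Ray-Chaudhuri and Wilson~\cite{rw}, bounded the minrank of generalized Kneser graphs, and with it their Shannon capacity. Together these ideas give a version of Theorem~\ref{thm_main} in which the side graph depends on the distance and grows exponentially with the length of the code.

Our side graph depends on neither. One cannot obtain this by applying the single-use result to short blocks separately, since the adversary can concentrate the errors in a few blocks. The new ingredient is a graph whose vertices carry labels. The fewer errors a block suffers, the longer the prefix of its label that survives, and yet the labels raise the Shannon capacity by only a factor polynomial in the block length.

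\subsection*{Potential Fractional Capacity}

The fractional capacity of a graph $G$ was defined in~\cite{ganesan}, where it is bounded in terms of the degrees and the Shannon capacity of $G$. Its limiting form had been studied by Dalai and Polyanskiy~\cite{dp} and by Cullina, Dalai and Polyanskiy~\cite{cdp}. They showed that already for even cycles, and for an edge together with an isolated vertex, it is governed by the unknown rate of binary codes.

We allow a side graph here as well and take the supremum over side graphs. Borrowing a term from Winter and Yang~\cite{wy}, we call the result the potential fractional capacity. Theorem~\ref{thm_graph} gives a formula for it, valid for all bipartite graphs and all fractions, and gives bounds for the remaining graphs. None of our results improves the known bounds for codes without a side graph.

Section~\ref{sec_binary} contains the construction of the side graphs and the two theorems on binary codes. Section~\ref{sec_graph} treats the potential fractional capacity.

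\section{Binary Codes with Side Graphs}\label{sec_binary}

All graphs are finite and simple, and $\#A$ is the size of a set $A$. We call two vertices \emph{confusable} if they are equal or adjacent. In the strong product $G\boxtimes F$, two pairs are confusable if and only if they are confusable in both entries. We write $G(r)$ for the strong product of $r$ copies of $G$, and $\alpha(G)$ for the largest size of a stable set. The Shannon capacity is
\[
\Theta(G)=\sup_{r}\alpha(G(r))^{1/r}=\lim_{r\to\infty}\alpha(G(r))^{1/r}.
\]
Let $d(\cdot,\cdot)$ denote Hamming distance. As in~\cite{ganesan}, the graph $G(r,D)$ is obtained from $G(r)$ by keeping only the edges between words at distance at most $D$. We take the vertex set of the complete graph $K_q$ to be $\{0,\dots,q-1\}$.

\begin{definition}
Let $F$ be a graph and let $0<\gamma\le1$. An \emph{$(r,s,\gamma)$-code with side graph $F$} is a nonempty stable set $\mathcal C$ in $K_2(r,\gamma r)\boxtimes F(s)$. Its \emph{redundancy} is
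\begin{equation}\label{red_def}
\xi(\mathcal C):=1-\frac1r\log\frac{\#\mathcal C}{\Theta(F)^s}.
\end{equation}
\end{definition}

So a codeword consists of $r$ bits and $s$ vertices of $F$, and two distinct codewords with confusable side parts differ in more than $\gamma r$ bits. The receiver can therefore decode without error when at most $\gamma r/2$ bits are flipped and the side part passes through a channel with confusability graph $F$. If $F$ is a single vertex, then $\mathcal C$ is an ordinary binary code and~\eqref{red_def} is its usual redundancy.

\begin{theorem}\label{thm_main}
Let $0<\gamma\le1$.

(a) Every $(r,s,\gamma)$-code has redundancy at least $H(\gamma/2)-o(1)$, where $o(1)\to0$ as $r\to\infty$, uniformly in $s$ and in the side graph.

(b) For every $m\ge1$ there is an explicit graph $F_m$ on $4^m$ vertices, not depending on $\gamma$, such that for every $s\ge1$ there is an $(ms,s,\gamma)$-code $\mathcal C$ with side graph $F_m$ and
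\[
\xi(\mathcal C)\le H\left(\frac{\gamma}{2}\right)+\frac{\log(10m^3)}{m}.
\]
\end{theorem}

\begin{theorem}\label{thm_fast}
Let $0<p<\frac12$ and $0<\epsilon<1-H(p)$. There is an integer $m$ such that the following holds for any fixed finite channel with confusability graph $F_m$. For infinitely many $s$, with $r=ms$, there is a code with at least
\[
\Theta(F_m)^s\cdot 2^{r(1-H(p)-\epsilon)}
\]
codewords, each consisting of $r$ bits and $s$ inputs of that channel, which is encoded in time $O(r)$ and is decoded correctly in time $O(r)$ whenever at most $pr$ of the bits are flipped.
\end{theorem}

Two features of the side channel cannot be avoided.

\medskip\noindent\emph{\underline{Remark 1}}: Suppose that $F$ can be covered by $\Theta(F)$ cliques. Restricting a code to its most popular product of $s$ such cliques gives an ordinary binary code of no larger redundancy. So noiseless side channels, and perfect graphs in general, give no gain.

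\medskip\noindent\emph{\underline{Remark 2}}: In Theorem~\ref{thm_main}(b) the side channel has a total capacity of about $r$ bits when $m$ is large. For $\frac12<\gamma<1$, a capacity linear in $r$ is needed for any positive rate. To see this, put $\lambda=-\log(1-\gamma)>1$, $M=\#\mathcal C$ and $k=\lceil(\log M)/\lambda\rceil$. Choose $k$ positions and $k$ bits independently and uniformly, and keep the codewords that have these bits in these positions. Then delete one member of each kept pair that differs in more than $\gamma r$ bits. The side parts of the remaining codewords are distinct and form a stable set. Taking expectations,
\[
\Theta(F)^s\ge M2^{-k}-\frac{M^2}{2}\left(\frac{1-\gamma}{2}\right)^k\ge \frac14M^{1-1/\lambda}.
\]

\subsection*{Proof of Theorem~\ref{thm_main}}

For part (a), note that a Hamming ball of radius $\gamma r/2$ is a clique of $K_2(r,\gamma r)$. Hence at most $\alpha(F(s))\le\Theta(F)^s$ codewords have their binary part in any one such ball. Summing over the $2^r$ centres gives
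\[
\#\mathcal C\cdot\sum_{i\le\gamma r/2}\binom ri\le 2^r\,\Theta(F)^s .
\]
The sum on the left is $2^{r(H(\gamma/2)-o(1))}$, and (a) follows.

We prove part (b) in three steps: we define the side graph, bound its capacity, and choose the labels. Since Section~\ref{sec_graph} needs larger alphabets, we work over $\mathcal X=\{0,\dots,q-1\}$ for any $q\ge2$ and set $q=2$ at the end.

\medskip\noindent\emph{\underline{Step 1 (The side graph)}}: Put
\[
\kappa:=1-\frac1q,\qquad L:=\lceil m\log q\rceil,\qquad B(\rho):=\sum_{0\le i\le \rho}\binom mi(q-1)^i .
\]
We call the elements of $\{0,1\}^L$ \emph{labels}. For labels $u$ and $v$, let $\ell(u,v)\in\{0,\dots,L\}$ be the length of their longest common prefix. The graph $F_{q,m}$ has vertex set $\{0,1\}^L\times\mathcal X^m$, and $(u,x)$ is adjacent to $(v,y)$ if and only if
\begin{equation}\label{adj_def}
u\ne v\quad\text{and}\quad 2^{\ell(u,v)}\,B\big(\kappa\, d(x,y)\big)>q^m .
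\end{equation}
We set $F_m:=F_{2,m}$, which has $4^m$ vertices.

For $0<t\le1$ write $Z(t):=1+(q-1)t$. The binomial theorem gives $B(\rho)\le Z(t)^m t^{-\rho}$. Therefore any two confusable vertices $(u,x)$ and $(v,y)$ satisfy
\begin{equation}\label{key_ineq}
\ell(u,v)\ \ge\ m\log\frac{q}{Z(t)}-\kappa\, d(x,y)\log\frac1t .
\end{equation}
For adjacent vertices this follows from~\eqref{adj_def}, and for equal vertices it follows from $L\ge m\log q$. The right side of~\eqref{key_ineq} is affine in the distance. When we sum it over blocks, it will not matter how the errors are distributed among them.

\medskip\noindent\emph{\underline{Step 2 (Bounding the capacity)}}: The vertices with a given label form a stable set of size $q^m$. We show that the capacity is not much larger.

\begin{lemma}\label{lem_cap}
We have $\Theta(F_{q,m})\le(1+2qmL)\,q^m$.
\end{lemma}

\begin{proof}
We use the bound of Haemers~\cite{haemers}: if a matrix $M$ over a field, indexed by the vertices of a graph $F$, has unit diagonal and vanishes at all pairs that are not confusable, then $\Theta(F)\le\operatorname{rank}M$. Indeed, a stable set of $F(s)$ indexes an identity submatrix of $M^{\otimes s}$. All matrices below are over $\mathbb F_2$, and $\ind(\cdot)$ is the indicator function.

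We start with a matrix of the Ray-Chaudhuri--Wilson type (compare~\cite{haviv}). For $x\in\mathcal X^m$ let $\sigma(x)$ be the integer $x_1+\dots+x_m$. For an integer $0\le e\le m$ define
\[
P_e(x,y):=\sum_{\substack{I\subseteq\{1,\dots,m\}\\ \#I\le e}}\ \prod_{i\in I}\ind(x_i<y_i),
\qquad
N_e(x,y):=\ind\big(\sigma(x)=\sigma(y)\big)\,P_e(x,y).
\]
Each column of $P_e$ is a sum of functions that depend on at most $e$ entries of $x$. Such functions are spanned by the $B(e)$ products $\prod_{i\in I}\ind(x_i=a_i)$ with $\#I\le e$ and all $a_i\neq0$. The matrix $N_e$ is block diagonal with at most $qm$ blocks, each a submatrix of $P_e$. Thus
\begin{equation}\label{rank_n}
\operatorname{rank}N_e\le qm\,B(e).
\end{equation}

Next we check that
\begin{equation}\label{n_zero}
N_e(x,x)=1,\qquad N_e(x,y)=0\ \text{ if } x\ne y\text{ and }\lfloor\kappa\, d(x,y)\rfloor\le e .
\end{equation}
On the diagonal only $I=\emptyset$ contributes. For the second claim we may assume that $\sigma(x)=\sigma(y)$. Let $k^+$ and $k^-$ count the indices with $x_i<y_i$ and with $x_i>y_i$, respectively. The total increase from $x$ to $y$ equals the total decrease, and both are positive. Hence $1\le k^+\le(q-1)k^-$. This gives $k^+\le\kappa\,d(x,y)$ and so $k^+\le e$. Therefore $P_e(x,y)=2^{k^+}=0$ in $\mathbb F_2$.

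For $0\le j<L$ we have $2^j<q^m$, so there is a largest integer $e_j\in[0,m]$ with
\begin{equation}\label{ej_def}
2^jB(e_j)\le q^m .
\end{equation}
Define
\[
M\big((u,x),(v,y)\big):=\ind(x=y)+\sum_{j=0}^{L-1}\ind\big(\ell(u,v)=j\big)\,N_{e_j}(x,y).
\]
If $u=v$, the entry is $\ind(x=y)$, as required. Suppose that $\ell(u,v)=j<L$ and that the two vertices are not adjacent. Then $\lfloor\kappa\,d(x,y)\rfloor\le e_j$ by~\eqref{adj_def}. By~\eqref{n_zero} the entry is $1+1=0$ if $x=y$, and it is $0$ if $x\ne y$. So the Haemers bound applies to $M$.

The term $\ind(x=y)$ has rank $q^m$. The $j$th term of the sum is the Kronecker product of $N_{e_j}$ with the matrix $\ind(\ell(u,v)=j)$. The row of $u$ in the latter matrix depends only on the first $j+1$ bits of $u$, so its rank is at most $2^{j+1}$. By~\eqref{rank_n} and~\eqref{ej_def}, the $j$th term has rank at most $2qm\cdot q^m$. Adding the ranks proves the lemma.
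\end{proof}

\noindent\emph{\underline{Step 3 (Choosing the labels)}}: Let $\mathbf u=(u_1,\dots,u_s)$ be a sequence of labels and let $\mathbf x\in\mathcal X^{ms}$ be cut into blocks $x_1,\dots,x_s$ of length $m$. We write $[\mathbf u,\mathbf x]$ for the vertex $((u_1,x_1),\dots,(u_s,x_s))$ of $F_{q,m}(s)$. We choose the label sequences by the Gilbert--Varshamov argument in the metric of Rosenbloom and Tsfasman~\cite{rt}.

\begin{lemma}\label{lem_label}
For every $s\ge1$, $D\ge0$ and $0<t\le1$ there is a set $\mathcal U$ of label sequences with
\begin{equation}\label{u_size}
\#\mathcal U\ge\frac{t^{\kappa D}}{(L+1)^s}\left(\frac{q}{Z(t)}\right)^{ms}
\end{equation}
and the following property. If $\mathbf u,\mathbf v\in\mathcal U$, if $d(\mathbf x,\mathbf y)\le D$, and if $[\mathbf u,\mathbf x]$ and $[\mathbf v,\mathbf y]$ are confusable, then $\mathbf u=\mathbf v$ and $\mathbf x=\mathbf y$.
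\end{lemma}

\begin{proof}
Put $T:=ms\log(q/Z(t))-\kappa D\log(1/t)$, and call $\mathbf u$ and $\mathbf v$ \emph{close} if $\sum_i\ell(u_i,v_i)\ge T$. Every sequence is close to itself, because $Ls\ge T$. For a fixed label $u$ and a uniformly random label $v$,
\[
\mathbb E\,2^{\ell(u,v)}=\sum_{j=0}^{L-1}2^j2^{-j-1}+1\le L+1 .
\]
By Markov's inequality, at most a fraction $(L+1)^s2^{-T}$ of all sequences are close to a given one. Let $\mathcal U$ be a maximal set in which no two distinct sequences are close. Every sequence is close to a member of $\mathcal U$, so $\#\mathcal U\ge2^T(L+1)^{-s}$. This is~\eqref{u_size}.

Under the stated hypotheses, summing~\eqref{key_ineq} over the blocks shows that $\mathbf u$ and $\mathbf v$ are close. Hence $\mathbf u=\mathbf v$. Confusable vertices of $F_{q,m}$ with the same label are equal, so $\mathbf x=\mathbf y$.
\end{proof}

Now take $q=2$, so that $L=m$ and $\kappa=\frac12$. Put $r=ms$ and $p=\gamma/2$, and apply Lemma~\ref{lem_label} with $D=\gamma r$ and $t=p/(1-p)$. The set
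\begin{equation}\label{code_def}
\mathcal C:=\big\{(\mathbf x,[\mathbf u,\mathbf x]):\ \mathbf x\in\{0,1\}^r,\ \mathbf u\in\mathcal U\big\}
\end{equation}
is then an $(r,s,\gamma)$-code of size $2^r\,\#\mathcal U$. Since $t^p/(1+t)=2^{-H(p)}$, Lemma~\ref{lem_cap} and~\eqref{u_size} give
\[
\frac{\#\mathcal C}{\Theta(F_m)^s}\ge\frac{2^{r(1-H(p))}}{\big((m+1)(1+4m^2)\big)^s}\ge\frac{2^{r(1-H(p))}}{(10m^3)^s}.
\]
This proves (b). \qed

\subsection*{Proof of Theorem~\ref{thm_fast}}

We use the code~\eqref{code_def} with a different set $\mathcal U$, supplied by the following theorem of Guruswami and Indyk~\cite{gi}. For every $0<R<1$ and every sufficiently small $\zeta>0$, there are an integer $g$ and an explicit infinite family of codes of rate at least $R$ over the alphabet $\{0,1\}^g$ with the following properties. A code of length $\nu$ in the family is encoded in time $O(\nu)$, and it is decoded in time $O(\nu)$ from $E$ errors and $E'$ erasures whenever $2E+E'\le(1-R-\zeta)\nu$. We measure time in the same model as~\cite{gi}.

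\medskip\noindent\emph{\underline{Step 1 (Encoding)}}: Take $R=1-H(p)-\epsilon/2$ and $\zeta\le\epsilon/4$. Choose a multiple $m$ of $g$ with
\[
\frac{2g}{m}\le\frac\epsilon8\quad\text{and}\quad\frac{\log(1+4m^2)}{m}\le\frac\epsilon4 .
\]
Pad each word of the outer code of length $\nu$ with fewer than $m/g$ zero symbols, and cut it into $s=\lceil g\nu/m\rceil$ labels of $m$ bits. Let $\mathcal U$ be the set of these sequences and let $r=ms$. The code~\eqref{code_def} is encoded in linear time and has at least $2^{r+R(r-m)}$ words. Lemma~\ref{lem_cap} gives $\Theta(F_m)^s\le2^{r(1+\epsilon/4)}$, so the code has the required size when $\nu$ is large.

\medskip\noindent\emph{\underline{Step 2 (Decoding)}}: Let $w_1,\dots,w_s$ be the blocks of the received binary word. The inputs that can produce the $i$th output of the side channel form a clique $Q_i$ of $F_m$, which contains the transmitted vertex $(u_i,x_i)$. For $x\in\{0,1\}^m$ put
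\[
h_i(x):=m\log\big(2(1-p)\big)-d(x,w_i)\log\frac{1-p}{p},
\]
and note that $h_i(x)\le m$.

The decoder picks $(\hat u_i,\hat x_i)\in Q_i$ with $\hat x_i$ nearest to $w_i$. It keeps the first
\[
k_i:=\max\big(0,\lfloor h_i(\hat x_i)/g\rfloor\big)
\]
symbols of $\hat u_i$ and erases the others, in the spirit of Forney~\cite{forney}. It then runs the outer decoder to find $\mathbf u$. Finally it reads off $x_i$ from the unique vertex of $Q_i$ with label $u_i$. Apart from the outer decoder, each block takes constant time.

\medskip\noindent\emph{\underline{Step 3 (Correctness)}}: Write $h=h_i(x_i)$ and $\hat h=h_i(\hat x_i)$, so that $\hat h\ge h$. The vertices $(u_i,x_i)$ and $(\hat u_i,\hat x_i)$ are confusable. By~\eqref{key_ineq} with $t=p/(1-p)$ and the triangle inequality,
\[
\ell(u_i,\hat u_i)\ge\frac{h+\hat h}{2}.
\]
Let the \emph{score} of block $i$ be the number of kept symbols that are correct minus the number that are wrong. If all kept symbols are correct, the score is $k_i\ge h/g-1$. Otherwise $1\le k_i\le\hat h/g$, and the first $\lfloor\ell(u_i,\hat u_i)/g\rfloor$ symbols are both kept and correct. The score is then at least
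\[
2\left(\frac{h+\hat h}{2g}-1\right)-\frac{\hat h}{g}=\frac hg-2 .
\]

At most $pr$ bits are flipped, so $\sum_ih_i(x_i)\ge r(1-H(p))\ge g\nu(1-H(p))$. The padding contributes at most $m/g$ to the total score, and the other symbols contribute exactly $\nu-2E-E'$. Therefore
\[
2E+E'\le\nu H(p)+2s+\frac mg\le\nu\left(H(p)+\frac\epsilon8\right)+2+\frac mg .
\]
For large $\nu$ this is at most $(1-R-\zeta)\nu$, and the outer decoder returns $\mathbf u$. \qed

\section{Potential Fractional Capacity}\label{sec_graph}

We now replace $K_2$ by an arbitrary graph $G=(V,E)$ with $n$ vertices.

\begin{definition}
For $0<\gamma\le1$ and a graph $F$, put
\[
\Theta_\gamma(G\mid F):=\limsup_{r\to\infty}\frac{\alpha\big(G(r,\gamma r)\boxtimes F(r)\big)^{1/r}}{\Theta(F)} .
\]
The \emph{potential $\gamma$-fractional capacity} of $G$ is $\Theta^*_\gamma(G):=\sup_F\Theta_\gamma(G\mid F)$, where the supremum is over all finite graphs.
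\end{definition}

The side graph is fixed before $r$ tends to infinity. When $F$ is a single vertex we obtain the fractional capacity of~\cite{ganesan}, with the supremum over $r$ replaced by an upper limit as in~\cite{dp,cdp}.

For $S\subseteq V$ let $\mathcal N[S]$ consist of the vertices of $S$ and their neighbours. Define
\[
\phi(t):=\max_{S}\left(\#S+\frac{n-\#\mathcal N[S]}{1+t}\right),
\qquad
\Phi_\gamma(G):=\max_{0<t\le1}t^{\gamma/2}\phi(t),
\]
where $S$ ranges over the stable sets of $G$, including the empty set. The function $\phi$ is continuous, nonincreasing and at most $n$.

\begin{theorem}\label{thm_graph}
Let $0<\gamma\le1$, and let $G$ be a graph on $n$ vertices that has a proper colouring with $q\ge2$ colours. With $\beta=(1-\frac1q)\gamma$, we have
\begin{equation}\label{gen_bds}
\frac{n}{2^{H(\beta)}(q-1)^{\beta}}\le\Theta^*_\gamma(G)\le\Phi_\gamma(G).
\end{equation}
If $G$ is bipartite, then
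\begin{equation}\label{bip_eq}
\Theta^*_\gamma(G)=\lim_{m\to\infty}\Theta_\gamma(G\mid F_m)=\Phi_\gamma(G).
\end{equation}
\end{theorem}

\noindent\emph{\underline{Remark 3}}: If $G$ has a perfect matching, then $\#\mathcal N[S]\ge2\,\#S$ for every stable set, and so $\phi(t)=n/(1+t)$. Every bipartite graph with a perfect matching, such as an even cycle or a hypercube, therefore has
\[
\Theta^*_\gamma(G)=n\cdot2^{-H(\gamma/2)} .
\]

\noindent\emph{\underline{Remark 4}}: Let $G$ be an edge together with an isolated vertex, so that $\Theta(G)=2$ and $\phi(t)=(3+t)/(1+t)$. The derivative of $t^{\gamma/2}\phi(t)$ has the sign of $\frac\gamma2-\frac{2t}{(1+t)(3+t)}$, and the last fraction increases to $\frac14$ on $(0,1]$. Hence $\Theta^*_\gamma(G)>2$ exactly when $\gamma<\frac12$. Without a side graph, the bounds of~\cite{cdp} place the corresponding threshold between $\frac14$ and about $0.257$.

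\medskip\noindent\emph{\underline{Remark 5}}: If $G$ has maximum degree $\Delta\ge1$, we may take $q=\Delta+1$. The lower bound in~\eqref{gen_bds} is then the expression $n\,2^{-H(\gamma)}\Delta^{-\gamma}$ from~\cite{ganesan}, with $\gamma$ reduced to $\gamma\Delta/(\Delta+1)$. We do not determine $\Theta^*_\gamma$ for odd cycles, or for $K_q$ with $q\ge3$ and $\gamma<1$. We also leave open whether a single finite side graph attains the supremum for $K_2$ when $\gamma<1$.

\subsection*{Proof of Theorem~\ref{thm_graph}}

For the lower bounds we apply the construction of Section~\ref{sec_binary} to the colours of the letters. For the upper bound we use a weighted sphere packing argument.

\medskip\noindent\emph{Proof of the lower bounds in~\eqref{gen_bds} and~\eqref{bip_eq}}: Fix a proper colouring of $G$ with colours in $\mathcal X$, a stable set $S$, a number $0<t\le1$ and an integer $m\ge2$. Write
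\[
A:=V\setminus\mathcal N[S],\qquad F:=F_{q,m},\qquad \Lambda_m:=(L+1)(1+2qmL).
\]
For each large $r$, the binomial theorem gives an integer $0\le k\le r$ with
\begin{equation}\label{k_choice}
\binom rk(\#S)^{r-k}\left(\frac{\#A}{Z(t)}\right)^k\ge\frac1{r+1}\left(\#S+\frac{\#A}{Z(t)}\right)^r .
\end{equation}
Let $\mathcal W$ be the set of words of length $r$ with $k$ letters in $A$ and the rest in $S$. Put $s=\lfloor k/m\rfloor+1$. For $\mathbf w\in\mathcal W$, let $\chi(\mathbf w)\in\mathcal X^{ms}$ list in order the colours of its letters from $A$, followed by zeros.

A vertex of $S$ has no neighbour in $S\cup A$. So two words $\mathbf w,\mathbf w'\in\mathcal W$ that are confusable in $G(r,\gamma r)$ have the same letters from $S$ in the same positions. As the colouring is proper, they satisfy
\[
d(\chi(\mathbf w),\chi(\mathbf w'))=d(\mathbf w,\mathbf w')\le\gamma r .
\]
Let $\mathcal U$ be the set from Lemma~\ref{lem_label} with $D=\gamma r$. By that lemma and the last display, the pairs $(\mathbf w,[\mathbf u,\chi(\mathbf w)])$ with $\mathbf w\in\mathcal W$ and $\mathbf u\in\mathcal U$ form a stable set in $G(r,\gamma r)\boxtimes F(s)$. We have $Z(t)^{ms}\le Z(t)^kq^m$ and $s\le r/m+1$. Lemma~\ref{lem_cap}, \eqref{u_size} and~\eqref{k_choice} therefore give
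\[
\frac{\#\mathcal W\cdot\#\mathcal U}{\Theta(F)^s}\ge\frac{\#\mathcal W\cdot t^{\kappa\gamma r}}{\Lambda_m^s\,Z(t)^{ms}}
\ge\frac{t^{\kappa\gamma r}}{(r+1)\,q^m\,\Lambda_m^{r/m+1}}\left(\#S+\frac{\#A}{Z(t)}\right)^r .
\]
We fill the other $r-s$ copies of $F$ with a largest stable set of $F(r-s)$. Since $r-s\to\infty$, its size is $\Theta(F)^{r-s}2^{-o(r)}$. Taking $r$th roots yields
\begin{equation}\label{low_gen}
\Theta_\gamma(G\mid F_{q,m})\ge\Lambda_m^{-1/m}\,t^{\kappa\gamma}\left(\#S+\frac{n-\#\mathcal N[S]}{1+(q-1)t}\right),
\end{equation}
and $\Lambda_m^{1/m}\to1$ as $m\to\infty$.

The choice $S=\emptyset$ and $t=\beta/((q-1)(1-\beta))\le1$ in~\eqref{low_gen} gives the lower bound in~\eqref{gen_bds}. If $G$ is bipartite, we take $q=2$ and maximize over $S$ and $t$ to get $\liminf_m\Theta_\gamma(G\mid F_m)\ge\Phi_\gamma(G)$. So~\eqref{bip_eq} will follow from the upper bound in~\eqref{gen_bds}. \qed

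\medskip\noindent\emph{Proof of the upper bound in~\eqref{gen_bds}}: Let $\mathcal Z$ be the set of ordered pairs $z=(z',z'')$ of confusable vertices of $G$. We call $z'$ the \emph{centre} of $z$. For $0<t\le1$, put $\omega_t(v,z)=1$ if $v=z'$, put $\omega_t(v,z)=t$ if $v=z''\ne z'$, and put $\omega_t(v,z)=0$ otherwise.

\medskip\noindent\emph{\underline{Step 1 (A weighted cover)}}: We claim that there are weights $c_t(z)\ge0$ with
\begin{equation}\label{cover}
\sum_zc_t(z)\le\phi(t)\qquad\text{and}\qquad\sum_z c_t(z)\,\omega_t(v,z)\ge1\ \text{ for all }v\in V .
\end{equation}
By linear programming duality, it suffices to show that $\sum_vy_v\le\phi(t)$ whenever $0\le y_v\le1$ for all $v$ and $y_u+ty_v\le1$ for all ordered pairs $(u,v)$ of adjacent vertices.

We use the threshold rounding familiar from the vertex cover problem. Put $\theta=1/(1+t)$, so that $1-\theta=t\theta$. Define $f_v\in[-1,1]$ by $y_v=\theta+t\theta f_v$ if $y_v\ge\theta$, and by $y_v=\theta+\theta f_v$ otherwise. If $f_u>0$ and $v$ is adjacent to $u$, then $y_u+ty_v\le1$ forces $y_v<\theta$ and $f_v\le-f_u$. Let $\eta$ be uniform in $(0,1)$. The set $S=\{v:f_v>\eta\}$ is stable, and each of its neighbours has $f_v<-\eta$. Consequently
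\begin{align*}
\phi(t)&\ge n\theta+t\theta\,\mathbb E\,\#S-\theta\,\mathbb E\,\#(\mathcal N[S]\setminus S)\\
&\ge n\theta+t\theta\sum_{f_v>0}f_v+\theta\sum_{f_v<0}f_v=\sum_vy_v ,
\end{align*}
which proves the claim.

For each $v$, normalize $c_t(z)\omega_t(v,z)$ to a probability distribution $W_t(\cdot\mid v)$ on $\mathcal Z$. By~\eqref{cover},
\begin{equation}\label{wt_bd}
W_t(z\mid v)\le c_t(z)\,\omega_t(v,z).
\end{equation}

\noindent\emph{\underline{Step 2 (Choosing the parameter)}}: Let $F$ be any graph and let $\mathcal C$ be a largest stable set in $G(r,\gamma r)\boxtimes F(r)$. There is a subset $\mathcal C'$ of size at least $\#\mathcal C/(r+1)^n$ in which all first components have the same letter frequencies $\pi(v)$. For a transition matrix $W$ from $V$ to $\mathcal Z$, put
\[
\mu(W):=\sum_v\pi(v)\sum_{z:\,z'\ne v}W(z\mid v).
\]
From~\eqref{cover} and~\eqref{wt_bd} we get $\mu(W_t)\le tn$.

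Fix $0<\delta<\gamma/4$, and put $p=\gamma/2-\delta$ and $t_j=(1+\delta)^{-j}$. Let $j\ge0$ be the least integer with $\mu(W_{t_j})\le p$. If $j=0$, set $W=W_1$, $c=c_1$ and $\tau=1$. If $j\ge1$, let $W$ be the convex combination of $W_{t_j}$ and $W_{t_{j-1}}$ with $\mu(W)=p$, let $c$ be the same combination of $c_{t_j}$ and $c_{t_{j-1}}$, and set $\tau=t_{j-1}$. In both cases
\begin{equation}\label{w_props}
W(z\mid v)\le c(z)\,\omega_\tau(v,z),\qquad\sum_zc(z)\le\phi(t_j),\qquad\frac{\gamma}{4n}\le\tau\le(1+\delta)t_j .
\end{equation}
The lower bound on $\tau$ holds for $j\ge1$ because $\tau n\ge\mu(W_\tau)>p$.

\medskip\noindent\emph{\underline{Step 3 (Packing)}}: For a codeword of $\mathcal C'$ with first component $\mathbf w=(w_1,\dots,w_r)$, draw $z_1,\dots,z_r$ independently, with $z_i$ distributed as $W(\cdot\mid w_i)$. Let $\mathbf z'$ be the word of centres. The distance $d(\mathbf w,\mathbf z')$ has mean $\mu(W)r$ and variance at most $r$. Call an outcome $\mathbf z$ \emph{good} for the codeword if it has positive probability and
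\[
|d(\mathbf w,\mathbf z')-\mu(W)r|\le\delta r .
\]
For $r\ge2/\delta^2$, the good outcomes have total probability at least $\frac12$ by Chebyshev's inequality. By~\eqref{w_props}, each good outcome has probability at most
\[
\tau^{(\gamma/2-2\delta)r}\prod_{i=1}^rc(z_i).
\]
Here we used $\mu(W)=p$ when $j\ge1$, and $\tau=1$ when $j=0$.

Suppose that $\mathbf z$ is good for two codewords. Their first components have their $i$th letters in $\{z_i',z_i''\}$ and lie within distance $\gamma r/2$ of $\mathbf z'$. They are therefore confusable in $G(r,\gamma r)$. It follows that any $\mathbf z$ is good for at most $\alpha(F(r))\le\Theta(F)^r$ codewords. Summing over the codewords and their good outcomes, and using~\eqref{w_props} again, we obtain
\[
\frac{\#\mathcal C'}{2}\le\Theta(F)^r\left(\tau^{\gamma/2-2\delta}\phi(t_j)\right)^r
\le\Theta(F)^r\left((1+\delta)\left(\frac{4n}{\gamma}\right)^{2\delta}\Phi_\gamma(G)\right)^r .
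\]
We take $r$th roots, let $r\to\infty$ and then let $\delta\to0$. This gives $\Theta_\gamma(G\mid F)\le\Phi_\gamma(G)$ for every $F$. \qed

\end{document}
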